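# Averaging and Homogenization of Ensemble Samplers Without Multiscale Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward map of an inverse problem is often available only with fluctuations on a short length scale. For periodic fluctuations, Dunbar, Duncan, Stuart and Wolfram used formal multiscale expansions to establish a dichotomy. The mean field ensemble Kalman sampler ignores the fluctuations, whereas the ensemble Langevin sampler converges to a slower dynamics in a modified potential. We give short rigorous proofs of both statements, under the same assumption on the forward map. The first follows from a scalar differential equation for one Fourier mode. The second follows from one energy inequality and one orthogonal projection. The postulated expansion is replaced by weaker a priori bounds, and we give conditions on the data under which these bounds are automatic.

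**Key words.** ensemble Kalman sampler, Langevin sampling, averaging, homogenization, two-scale convergence

## 1. Introduction

This paper revisits the two main theoretical results of Dunbar, Duncan, Stuart and Wolfram [6], their Formal Perturbation Results 3.1 and 4.1. These describe how the ensemble Kalman sampler (EKS) and the ensemble Langevin sampler (ELS) respond to a rapidly oscillating forward map. Our message is that neither result needs an expansion: it is enough to test the equations against plane waves at the frequency of the oscillation. Subsection 1.1 fixes the problem, Subsection 1.2 discusses earlier work, and Subsection 1.3 lists what we prove.

### 1.1. The Setting

An unknown $x\in\mathbb R^d$ with prior $\mathcal N(m,\Sigma)$ is to be recovered from data $y=G_0(x)+\xi\in\mathbb R^K$, where $\xi\sim\mathcal N(0,\Gamma)$ and $\Sigma,\Gamma$ are positive definite. The samplers can evaluate only a perturbation $G_\epsilon$ of $G_0$. The following is Assumption 3.1 of [6], and it is in force throughout.

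**Assumption 1.1.** $G_\epsilon(x)=G_0(x)+G_1(x/\epsilon)$, where $G_0\in C^1(\mathbb R^d;\mathbb R^K)$, $G_1\in C^1(\mathbb T^d;\mathbb R^K)$ and $\int_{\mathbb T^d}G_1\,dz=0$.

With $|v|_A^2=v\cdot A^{-1}v$, put
$$V(x,z)=\tfrac12|y-G_0(x)-G_1(z)|_\Gamma^2+\tfrac12|x-m|_\Sigma^2,\qquad V_\epsilon(x)=V(x,x/\epsilon).$$
Let $V_0(x)$ be the same expression without $G_1$, and let $V_1=V-V_0$. For a probability measure $\pi$ with mean $\bar x$, write $\langle f,\pi\rangle=\int f\,d\pi$ and
$$\mathcal C(\pi)=\langle (x-\bar x)\otimes(x-\bar x),\pi\rangle,\qquad \mathcal S(G,\pi)=\langle (x-\bar x)\otimes G,\pi\rangle .$$

The mean field EKS with forward map $G$ is
$$\begin{aligned}\partial_t\rho&=\mathcal C(\rho):D^2\rho+\nabla\cdot\big(b_G(x,\rho)\rho\big),\\ b_G(x,\rho)&=\mathcal S(G,\rho)\Gamma^{-1}(G(x)-y)+\mathcal C(\rho)\Sigma^{-1}(x-m).\end{aligned}\tag{1.1}$$
The first term of $b_G$ is the drift called $\mathcal F$ in [6]. The mean field ELS is
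$$\partial_t\rho=\nabla\cdot\big(\mathcal C(\rho)(\nabla\rho+\rho\nabla V_\epsilon)\big).\tag{1.2}$$

We work on a fixed interval $[0,T]$ and let $\epsilon\to0$ along a sequence in $(0,1]$. We write $B_R$ for the ball of radius $R$ about the origin. The constant $c$ may depend on $T$ and on test functions, but not on $\epsilon$ or $t$.

### 1.2. Literature Review

The EKS was introduced in [10], and the ELS is studied in [10, 11]. Moment equations for linear forward maps appear in [4, 10]. For a fixed potential satisfying growth and convexity conditions at infinity, Vaes [17] proves well-posedness of the mean field ELS and a lower bound on its covariance over finite times.

To our knowledge, the only existing derivation of the two limits is the formal one in [6, Appendices B and C], which follows the method of [2, 16]. It lifts each equation to $\mathbb R^d\times\mathbb T^d$ and expands the density, the nonlocal coefficients and the resulting operators in $\epsilon$. It then solves a hierarchy of three equations by the Fredholm alternative.

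Several neighbouring problems have been treated. Langevin dynamics in a multiscale potential, without interaction, is homogenized in [7], and a Curie–Weiss interaction is added in [12]. Bezemek and Spiliopoulos [3] obtain rates for slow–fast McKean–Vlasov equations with globally Lipschitz, several times differentiable coefficients. They use Poisson equations and a Cauchy problem on Wasserstein space. Gao and Yip [8, 9] homogenize Wasserstein gradient flows by evolutionary $\Gamma$-convergence. Their mobility is prescribed, whereas in (1.1) and (1.2) it depends on the solution.

Our tools are classical. Testing against plane waves is Weyl's approach to equidistribution. Lemma C.1, and its use to identify the limit of a gradient, are due to Nguetseng [15] and Allaire [1]; we reprove what we need. The closest use of that method known to us is by Zanoni [18], for the generator of a linear multiscale Langevin equation. The local energy estimate is of Caccioppoli type, and the view of the cell problem as a projection is standard [14]. A different slow–fast system modelled on the EKS is averaged in [13], and [5] surveys mean field Kalman methods.

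### 1.3. Our Contributions

- We prove the EKS limit (Theorem 3.1) from a linear scalar differential equation. No corrector or auxiliary PDE appears.
- We prove the ELS limit, including the formula for the effective diffusion and its upper bound (Theorem 4.1). The cell problem enters only as a projection and is never differentiated in $x$ or $t$.
- Neither proof uses the terms $\rho_1,\rho_2$, an expansion of the nonlinearity, or a solvability condition. The nonlocal coefficients are moments of the solution, and we pass to the limit in them directly.
- As a supplement, we derive the hypotheses of the theorems from conditions on the data (Propositions 3.3 and 4.3).

Section 2 explains what replaces the expansion. Sections 3 and 4 state the results for the two samplers, and Section 5 concludes. The theorems are proved in Appendices A–C. Appendix D contains the supplement and is not needed for them.

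## 2. What Replaces The Expansion

The coefficients of the two equations involve moments controlled by the weight
$$\omega=(1+|x|)(1+|x|+|G_0(x)|)\ \text{ for the EKS},\qquad \omega=1+|x|^2\ \text{ for the ELS}.$$
A *curve* is a weakly continuous family $\rho(t)$, $t\in[0,T]$, of probability measures with $\sup_t\langle\omega,\rho(t)\rangle<\infty$. For a sequence of curves $\rho_\epsilon$, write $C_\epsilon(t)=\mathcal C(\rho_\epsilon(t))$ and consider three conditions.

- **(T)** Tails are small: $\displaystyle\lim_{R\to\infty}\limsup_{\epsilon\to0}\sup_t\int_{|x|>R}\omega\,d\rho_\epsilon(t)=0$.
- **(L)** Densities are locally bounded in $L^2$: $\sup_{\epsilon,t}\|\rho_\epsilon(t)\|_{L^2(B_R)}<\infty$ for every $R$.
- **(N)** Covariances are nondegenerate: $C_\epsilon(t)\succeq\lambda I$ for some $\lambda>0$, all $t$ and all small $\epsilon$.

Condition (T) implies $\sup_{\epsilon,t}\langle\omega,\rho_\epsilon(t)\rangle<\infty$. We write $\rho_\epsilon\to\rho_0$ if
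$$\sup_{t\in[0,T]}\big|\langle f,\rho_\epsilon(t)-\rho_0(t)\rangle\big|\to0\quad\text{for every continuous }f\text{ with }|f|\le c\,\omega.\tag{2.1}$$

**Lemma 2.1.** *Assume* (T).

*(i) Condition* (L) *implies* (N).

*(ii) Suppose that, for each $\phi\in C_c^\infty(\mathbb R^d)$, the functions $t\mapsto\langle\phi,\rho_\epsilon(t)\rangle$ are equicontinuous. Then a subsequence converges to a curve $\rho_0$. Along it, $C_\epsilon$ converges uniformly to the continuous function $C_0=\mathcal C(\rho_0)$.*

The results of [6] suppose that the solution has the form $\rho_0+\epsilon\rho_1+\epsilon^2\rho_2+\cdots$, with terms depending on $(x,x/\epsilon,t)$. No topology is specified there, but the series is differentiated term by term and inserted into the moments. We keep only the following part of that hypothesis.

- **(E)** $\rho_\epsilon(x,t)=\tilde\rho_0(x,x/\epsilon,t)+r_\epsilon(x,t)$. Here $\tilde\rho_0$ is continuous on $\mathbb R^d\times\mathbb T^d\times[0,T]$ and $\int\omega\sup_{z,t}|\tilde\rho_0|\,dx<\infty$. Uniformly in $t$, the remainder $r_\epsilon$ tends to zero in $L^1(\omega\,dx)$ and is bounded in each $L^2(B_R)$.

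Clearly (E) implies (T) and (L), and hence (N). It also forces every limit in (2.1) to equal $\int_{\mathbb T^d}\tilde\rho_0\,dz$. This cell average is the function $\rho_0$ for which [6] derives the limit equations. The theorems below therefore contain the two results of [6].

## 3. Derivative-Free Sampling

In this section we show that the EKS does not see $G_1$ in the limit. Subsection 3.1 defines solutions and Subsection 3.2 states the result.

### 3.1. Solutions Of The Kalman Equation

A solution of (1.1) is a curve such that, for every $\phi\in C_c^\infty(\mathbb R^d)$,
$$\frac{d}{dt}\langle\phi,\rho\rangle=\big\langle\mathcal C(\rho):D^2\phi-b_G(\cdot,\rho)\cdot\nabla\phi,\ \rho\big\rangle\tag{3.1}$$
holds in time-integrated form. No density is required.

### 3.2. The Averaging Limit

The following theorem is proved in Appendix B.

**Theorem 3.1.** *Let $\rho_\epsilon$ solve (1.1) with $G=G_\epsilon$ and satisfy* (T) *and* (N). *Then $\rho_\epsilon$ has a convergent subsequence, and every subsequential limit $\rho_0$ solves (1.1) with $G=G_0$.*

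*In particular, under* (E) *the leading term $\tilde\rho_0$ is independent of $z$ and solves (1.1) with $G=G_0$.*

**Remark 3.2.**

- In [6] the prior term appears in the mean field SDE but is left out of the displayed Fokker–Planck equation. Our proof covers both versions, since $\Sigma^{-1}$ may be replaced by $0$.
- The proof uses only that $G_0$ is continuous and that $G_1$ is a uniform limit of trigonometric polynomials without constant term. The convergence statement therefore also holds for almost periodic $G_1$ of mean zero.

For forward maps of at most linear growth, nothing need be assumed about the solutions at positive times.

**Proposition 3.3.** *Suppose that $|G_0(x)|\le c(1+|x|)$. Let $\rho_\epsilon$ solve (1.1) with $G=G_\epsilon$, with $\sup_\epsilon\langle|x|^4,\rho_\epsilon(0)\rangle<\infty$ and $C_\epsilon(0)\succeq\lambda_0I$ for some $\lambda_0>0$. Then* (T) *and* (N) *hold.*

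## 4. Derivative-Based Sampling

The drift of the ELS is of size $1/\epsilon$, and the fluctuations now leave a trace in the limit. Subsection 4.1 defines solutions and the effective coefficients, and Subsection 4.2 states the result.

### 4.1. Solutions Of The Langevin Equation

A solution of (1.2) is a curve of densities that satisfies the equation in distributions and belongs to $C([0,T];L^2(B_R))\cap L^2(0,T;H^1(B_R))$ for every $R$. Define
$$Z(x)=\int_{\mathbb T^d}e^{-V_1(x,z)}\,dz,\qquad \overline V=V_0-\log Z .$$
Given $x$ and a measure $\pi$ with $\mathcal C(\pi)\succ0$, let $\chi_j\in H^1(\mathbb T^d)$ solve the cell problem
$$\nabla_z\cdot\big(e^{-V_1(x,z)}\,\mathcal C(\pi)(e_j+\nabla_z\chi_j)\big)=0,\qquad j=1,\dots,d.\tag{4.1}$$
Existence, and uniqueness up to constants, are shown in the course of the proof. Let $\nabla_z\chi$ be the matrix with columns $\nabla_z\chi_j$, and put
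$$\mathcal D(\pi,x)=\frac1{Z(x)}\int_{\mathbb T^d}(I+\nabla_z\chi)^\top\mathcal C(\pi)(I+\nabla_z\chi)\,e^{-V_1}\,dz.\tag{4.2}$$

### 4.2. The Homogenization Limit

The following theorem is proved in Appendix C.

**Theorem 4.1.** *Let $\rho_\epsilon$ solve (1.2) and satisfy* (T) *and* (L). *Then $\rho_\epsilon$ has a convergent subsequence. Every subsequential limit $\rho_0$ lies in $L^2(0,T;H^1(B_R))$ for all $R$ and satisfies, in distributions,*
$$\partial_t\rho_0=\nabla\cdot\big(\mathcal D(\rho_0,x)(\nabla\rho_0+\rho_0\nabla\overline V)\big).\tag{4.3}$$
*Moreover,*
$$\xi\cdot\mathcal D(\rho_0,x)\xi\le\xi\cdot\mathcal C(\rho_0)\xi\qquad\text{for all }\xi\in\mathbb R^d.\tag{4.4}$$
*In particular, under* (E) *these conclusions hold for $\rho_0=\int_{\mathbb T^d}\tilde\rho_0\,dz$.*

**Remark 4.2.**

- As observed in [6], equation (4.3) has a stationary density proportional to $Ze^{-V_0}$. This differs from the posterior unless $Z$ is constant.
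- The statement in [6] prints the weight $e^{-V}$ in (4.2) and writes $\mathcal M$ for $\mathcal C$ in (4.4). We use the weight $e^{-V_1}$ that is derived in its appendix. The sign of the cross term in our $V_1$ is fixed by the identity $V=V_0+V_1$.

For the ELS, the hypotheses follow from a condition on the initial data, whatever the growth of $G_0$.

**Proposition 4.3.** *Let $\rho_\epsilon$ solve (1.2) with $\sup_\epsilon\int\rho_\epsilon(0)^2e^{V_\epsilon}\,dx<\infty$. Then* (T), (L) *and* (N) *hold, with constants independent of $T$.*

The condition is met by any fixed, bounded, compactly supported initial density.

## 5. Conclusions

Both limits come from the response of the equation to a plane wave of frequency $1/\epsilon$. For the EKS, diffusion damps the wave at rate $\epsilon^{-2}$, while the drift excites it only at rate $\epsilon^{-1}$. For the ELS, the same test shows that the limiting flux is divergence free in the fast variable, and this determines it.

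As in [6], we take the solutions at fixed $\epsilon$ as given, and we do not study uniqueness for the limit equations. Whenever uniqueness holds and the initial data converge, the whole sequence converges. Our covariance bounds concern the mean field equations only. Finite ensembles and random fluctuations are not treated.

## Appendix A. Compactness

In this appendix we prove Lemma 2.1.

(i) By (T), some ball $B_R$ carries mass at least $3/4$ for all $t$ and all small $\epsilon$. A slab of width $2\delta$ meets $B_R$ in volume at most $2\delta(2R)^{d-1}$. By (L) and Cauchy–Schwarz, we can fix $\delta>0$ so that every such intersection has mass at most $1/4$. At least half of the mass then lies outside any slab of width $2\delta$. Hence the variance in every direction is at least $\delta^2/2$.

(ii) Take a countable subset of $C_c^\infty$ that is dense in $C_c$ for the supremum norm. By Arzelà–Ascoli and a diagonal argument, $\langle\phi,\rho_\epsilon(t)\rangle$ converges uniformly in $t$ along a subsequence for $\phi$ in this set, and hence for all $\phi\in C_c$. By the Riesz theorem the limit is $\langle\phi,\rho_0(t)\rangle$ for a measure $\rho_0(t)$, which inherits the tail bound in (T). Cutting off $f$ outside a large ball now gives (2.1) and the continuity of $t\mapsto\langle f,\rho_0(t)\rangle$. Taking $f=1,\,x_i,\,x_ix_j$ completes the proof. ∎

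## Appendix B. Averaging For The EKS

In this appendix we prove Theorem 3.1. Write $S_\epsilon(t)=\mathcal S(G_\epsilon,\rho_\epsilon(t))$.

By (T), the matrices $C_\epsilon$ and $S_\epsilon$ are bounded. The drift is therefore bounded on compact sets, uniformly in $\epsilon$ and $t$. By (3.1) the functions $\langle\phi,\rho_\epsilon(t)\rangle$ are uniformly Lipschitz in $t$, so Lemma 2.1(ii) gives a convergent subsequence. Consider any subsequence along which $\rho_\epsilon\to\rho_0$.

Fix $\phi\in C_c^\infty$ and $k\neq0$, and put $a(t)=\langle\phi\,e^{2\pi ik\cdot x/\epsilon},\rho_\epsilon(t)\rangle$. In (3.1), the only term of order $\epsilon^{-2}$ arises when both derivatives fall on the exponential. Thus
$$\dot a=-\frac{4\pi^2}{\epsilon^2}\,(k\cdot C_\epsilon k)\,a+r,\qquad |r|\le \frac c\epsilon .$$
By (N) and variation of constants,
$$|a(t)|\le\|\phi\|_\infty\,e^{-4\pi^2\lambda|k|^2t/\epsilon^2}+c\,\epsilon.\tag{B.1}$$
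Since $G_1$ is continuous with mean zero, it is a uniform limit of trigonometric polynomials without constant term. Hence, for each $t>0$,
$$\langle f\,G_1(\cdot/\epsilon),\rho_\epsilon(t)\rangle\to0\tag{B.2}$$
for $f\in C_c^\infty$. By approximation and (T), the same holds for every continuous $f$ with $|f|\le c\,\omega$.

Now $G_1$ enters (3.1) in exactly two places. The first is $S_\epsilon$. Here (B.2) with $f=1$ and $f=x_i$, together with (2.1), gives $S_\epsilon(t)\to\mathcal S(G_0,\rho_0(t))$. The second is the term $\langle\nabla\phi\cdot S_\epsilon\Gamma^{-1}G_1(\cdot/\epsilon),\rho_\epsilon\rangle$. This tends to zero by (B.2) with $f=\partial_i\phi$, because $S_\epsilon$ is bounded and independent of $x$.

All other terms converge by (2.1). So the right side of (3.1) converges, boundedly and for every $t>0$, to the same expression with $G_0$ and $\rho_0$. Dominated convergence in time shows that $\rho_0$ solves (1.1) with $G=G_0$.

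Under (E), estimate (B.1) says that every nonzero Fourier coefficient of $\tilde\rho_0$ in $z$ vanishes. Hence $\tilde\rho_0=\rho_0$. ∎

## Appendix C. Homogenization For The ELS

In this appendix we prove Theorem 4.1. Let $Q=\mathbb R^d\times(0,T)$, and call a sequence *bounded* if it is bounded in $L^2(B_R\times(0,T))$ for every $R$. We say that $f(x,z,t)$ is the *two-scale limit* of a bounded sequence $f_\epsilon$ if
$$\int_Qf_\epsilon(x,t)\,\psi(x,x/\epsilon,t)\to\int_{Q\times\mathbb T^d}f\psi\qquad\text{for all }\psi\in C_c(Q\times\mathbb T^d).$$
It follows at once that $\int f\,dz$ is the weak limit of $f_\epsilon$. It also follows that $h(x,x/\epsilon,t)f_\epsilon$ has two-scale limit $hf$ whenever $h$ is continuous.

**Lemma C.1** (after [1, 15]).

*(i) A bounded sequence has a subsequence with a two-scale limit, which is square integrable on each $B_R\times\mathbb T^d\times(0,T)$.*

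*(ii) Let bounded vector fields $F_\epsilon$ have two-scale limit $F$. If $\nabla\cdot F_\epsilon=\partial_t\alpha_\epsilon+\beta_\epsilon$ with $\alpha_\epsilon,\beta_\epsilon$ bounded, then $\nabla_z\cdot F=0$ for almost every $(x,t)$.*

*Proof.* (i) A Riemann sum over cells of side $\epsilon$ gives $\int_Q|\psi(x,x/\epsilon,t)|^2\to\|\psi\|_{L^2}^2$. So, for $\psi$ supported in $|x|<R$,
$$\limsup_{\epsilon\to0}\Big|\int_Qf_\epsilon\,\psi(x,x/\epsilon,t)\Big|\le c_R\|\psi\|_{L^2}.$$
A diagonal argument over a countable dense set of $\psi$ gives a limit functional, and the Riesz theorem in $L^2$ represents it.

(ii) Test the identity against $\epsilon\,\phi(x,t)e^{-2\pi ik\cdot x/\epsilon}$, with $\phi\in C_c^\infty(Q)$ and $k\in\mathbb Z^d$. Every term is $O(\epsilon)$ except the one in which $\nabla$ falls on the exponential. In the limit, $\int_Q\phi\;k\cdot\hat F(x,k,t)=0$, where $\hat F$ denotes Fourier coefficients in $z$. ∎

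**Step 1: the energy inequality.** Put $w_\epsilon=e^{-V_\epsilon}$ and $u_\epsilon=\rho_\epsilon/w_\epsilon$. Equation (1.2) becomes
$$\partial_t\rho_\epsilon=\nabla\cdot J_\epsilon,\qquad J_\epsilon=w_\epsilon C_\epsilon\nabla u_\epsilon.\tag{C.1}$$
Let $\zeta\in C_c^\infty(\mathbb R^d)$, and let $\Psi\in C^2([0,\infty))$ have bounded, positive second derivative. Test (C.1) against $\zeta^2\Psi'(u_\epsilon)$; this is justified in the usual way by mollifying in time. Young's inequality gives
$$\frac d{dt}\int\zeta^2\Psi(u_\epsilon)w_\epsilon+\frac12\int\zeta^2\Psi''(u_\epsilon)\,\nabla u_\epsilon\cdot C_\epsilon\nabla u_\epsilon\,w_\epsilon\le2\int\frac{\Psi'(u_\epsilon)^2}{\Psi''(u_\epsilon)}\,\nabla\zeta\cdot C_\epsilon\nabla\zeta\,w_\epsilon.\tag{C.2}$$

Take $\Psi(u)=u^2$. On compact sets, $w_\epsilon$ is bounded above and away from zero uniformly in $\epsilon$. By (T) and Lemma 2.1(i), $\lambda I\preceq C_\epsilon\preceq cI$ for small $\epsilon$. Integrating (C.2) in time and using (L) shows that $u_\epsilon$, $\nabla u_\epsilon$ and $J_\epsilon$ are bounded.

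By (C.1), $|\langle\phi,\rho_\epsilon(t)-\rho_\epsilon(s)\rangle|\le c|t-s|^{1/2}$. So Lemma 2.1(ii) gives a convergent subsequence. Consider any subsequence along which $\rho_\epsilon\to\rho_0$; then $C_\epsilon\to C_0\succeq\lambda I$ uniformly.

**Step 2: three divergences.** Along a further subsequence, $u_\epsilon$ and $\nabla u_\epsilon$ have two-scale limits $u$ and $g$. Then $\rho_\epsilon$ and $J_\epsilon$ have two-scale limits $e^{-V}u$ and $e^{-V}C_0g$. Apply Lemma C.1(ii) to the following fields.

| $F_\epsilon$ | $\nabla\cdot F_\epsilon$ | Conclusion |
|---|---|---|
| $u_\epsilon e_i$ | $\partial_iu_\epsilon$ | $u$ is independent of $z$ |
| $\partial_ju_\epsilon\,e_i-\partial_iu_\epsilon\,e_j$ | $0$ | $\partial_{z_i}g_j=\partial_{z_j}g_i$ |
| $J_\epsilon$ | $\partial_t\rho_\epsilon$ | $\nabla_z\cdot(e^{-V_1}C_0g)=0$ |

By the first line, $u$ is the weak limit of $u_\epsilon$. Hence $\int g\,dz=\nabla u$, and $\rho_0=u\int e^{-V}dz=e^{-\overline V}u$. Since $\overline V\in C^1$, it follows that $\rho_0\in L^2(0,T;H^1(B_R))$.

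By the second line, $\hat g(k)$ is parallel to $k$ for $k\ne0$. So, for almost every $(x,t)$, we have $g=\nabla u+\nabla_z\eta$ with $\eta\in H^1(\mathbb T^d)$.

**Step 3: a projection.** Fix $(x,t)$ and give $L^2(\mathbb T^d;\mathbb R^d)$ the equivalent inner product
$$(f,f')=\frac1Z\int_{\mathbb T^d}f\cdot C_0f'\,e^{-V_1}\,dz .$$
The gradients of functions in $H^1(\mathbb T^d)$ form a closed subspace. Its orthogonal complement consists of the fields $f$ with $\nabla_z\cdot(e^{-V_1}C_0f)=0$. Let $P$ be the orthogonal projection onto this complement.

For a constant vector $\xi$, the field $P\xi$ is the only element of the complement that differs from $\xi$ by a gradient. Therefore (4.1) is solvable, uniquely up to constants, and $P\xi=(I+\nabla_z\chi)\xi$. By Step 2, $g=P(\nabla u)$. Definition (4.2) now reads
$$\xi'\cdot\mathcal D\xi=(P\xi',P\xi)=(\xi',P\xi).$$

The first equality gives $\xi\cdot\mathcal D\xi\le(\xi,\xi)=\xi\cdot C_0\xi$, which is (4.4). The second, with $\xi=\nabla u$, identifies the weak limit of $J_\epsilon$ as
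$$\int_{\mathbb T^d}e^{-V}C_0g\,dz=e^{-V_0}Z\,\mathcal D\nabla u=\mathcal D(\nabla\rho_0+\rho_0\nabla\overline V).$$
Passing to the limit in (C.1) gives (4.3). ∎

## Appendix D. Bounds From The Data

*Proof of Proposition 3.3.* We drop the index $\epsilon$ and put $q=1+|x|^2$, so that $\omega\le cq$. For fixed $\epsilon$ the drift grows at most linearly and second moments are bounded. By a cutoff, (3.1) therefore extends to smooth $\phi$ with bounded Hessian. Taking $\phi=x_i$ and $\phi=x_ix_j$ gives
$$\dot C=2C-2C\Sigma^{-1}C-2S\Gamma^{-1}S^\top.\tag{D.1}$$
The trace of (D.1) yields $\sup_t|C|+\int_0^T|S|^2dt\le c$. The drift is thus bounded by $c(1+|S|)q^{1/2}$.

The functions $\phi_n=q^2/(1+q/n)$ satisfy $q^{1/2}|\nabla\phi_n|+q|D^2\phi_n|\le c\,\phi_n$ uniformly in $n$. In particular each has a bounded Hessian. Hence
$$\frac d{dt}\langle\phi_n,\rho\rangle\le c(1+|S|)\langle\phi_n,\rho\rangle .$$
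Gronwall's inequality and monotone convergence bound $\langle q^2,\rho(t)\rangle$ uniformly, and (T) follows.

Finally, for $v\in\mathbb R^d$, Cauchy–Schwarz gives
$$|S^\top v|^2\le\langle|G_\epsilon|^2,\rho\rangle\,v\cdot Cv\le c\,v\cdot Cv .$$
Also $|Cv|^2\le c\,v\cdot Cv$. So (D.1) implies $v\cdot\dot Cv\ge-c\,v\cdot Cv$, and (N) holds with $\lambda=\lambda_0e^{-cT}$. ∎

*Proof of Proposition 4.3.* Fix $\epsilon$ and drop it from the notation. Note that $w\le e^{-|x-m|_\Sigma^2/2}$ is integrable.

In (C.2) take $\Psi(u)=1/(n+u)$ with $n\geq1$, so that $\Psi'^2/\Psi''\le1/2$. Take $\zeta=\zeta_1(\cdot/R)$, where $\zeta_1$ is a cutoff equal to $1$ near the origin. The right side of (C.2) is $O(R^{-2})$. Letting $R\to\infty$ shows that $\int w/(n+u)$ does not increase in time. Now use $\int uw=1$ and the identity
$$\frac{nu^2}{n+u}=nu-n^2+\frac{n^3}{n+u}.$$
They show that $\int nu^2w/(n+u)$ does not increase either. Letting $n\to\infty$ gives
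$$\int\rho(t)^2e^{|x-m|_\Sigma^2/2}\,dx\le\int u(t)^2w\,dx\le\int\rho(0)^2e^{V_\epsilon}\,dx .$$
The right side is bounded independently of $\epsilon$ and $T$. This gives (L) directly, (T) by Cauchy–Schwarz, and (N) by Lemma 2.1(i). ∎
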